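# CONSISTENCY THRESHOLDS FOR A SUBDIFFUSION EQUATION OBSERVED AT A FIXED SAMPLING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** One freely relaxing solution of $\partial_t^\theta(u-u_0)+Au=0$, where $A$ is a Dirichlet elliptic operator with $C^\alpha$ coefficients, $\alpha>2$, is measured with Gaussian noise at one random point per unit time. We ask what can be learned by waiting. For known $\theta$, the record determines the functions $A^{-k}u_0$ with $k\le 1/(2\theta)$, and any two models sharing these functions have equivalent laws. Consequently, $m$ unknown fields (coefficients or the initial state) cannot be estimated consistently if $\theta>1/(2m)$. If $\theta\le 1/(2m)$, they can be estimated wherever a certain determinant is nonzero, which is almost everywhere for almost every initial state. For a potential and a positive initial state, the threshold is $1/2$ if that state is known and $1/4$ if it is not. We find the minimax rate on nondegenerate interior subdomains and describe the limit of the posterior for prior-almost every truth. For one unknown field, known near the boundary, a fixed wavelet prior attains the minimax rate.

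*2020 Mathematics Subject Classification.* 35R11, 35R30, 62G05, 62G20.

*Key words and phrases.* Subdiffusion, inverse problem, equivalence of measures, minimax rate, posterior consistency.

## 1. Introduction

Kow and Wang [KW25] proved that the posterior for the potential in a subdiffusion equation is consistent when $N$ noisy point values are collected in a fixed time window. As $N\to\infty$, this requires an ever faster instrument. An instrument with a fixed sampling rate can collect more data only by running longer, and meanwhile an unforced solution sinks below the noise. *Can the coefficients still be learned?*

For the heat equation they cannot, because the solution decays exponentially and the whole record has finite signal energy. A subdiffusive solution decays like $t^{-\theta}$, and its large-time expansion contains the further powers $t^{-2\theta},t^{-3\theta},\dots$. We show that each power which is not square summable determines one more unknown function. This gives a sequence of sharp thresholds at $\theta=\frac12,\frac14,\frac16,\dots$. In this regime, slower diffusion allows more of the medium to be identified.

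### 1.1. Mathematical setup

Let $\mathcal O\subset\mathbb R^d$, $d\ge1$, be a bounded connected domain with smooth boundary. To save constants we take $|\mathcal O|=1$. Fix $0<\theta<1$ and a non-integer $\alpha>2$. With the Riemann–Liouville derivative $\partial_t^\theta$, consider the initial-boundary value problem (IBVP)

$$
\begin{cases}
\partial_t^\theta(u-u_0)+Au=0&\text{in }(0,\infty)\times\mathcal O,\\
u=0&\text{on }(0,\infty)\times\partial\mathcal O,\\
u(0,\cdot)=u_0&\text{in }\mathcal O,
\end{cases}
\qquad A=\sum_{s=1}^r p_s(x)D_s. \tag{1.1}
$$

Here $D_1,\dots,D_r$ are fixed, linearly independent, real differential operators with constant coefficients and order at most two. We put $p_0=u_0$ and call the entries of $p=(p_0,\dots,p_r)$ the *fields*. The operator $-\Delta+f$ of [KW25] corresponds to $D_1=-\Delta$, $D_2=I$ and $p=(u_0,1,f)$.

Write $A=-\sum a^{jl}\partial_j\partial_l+\sum a^j\partial_j+f$. We call $p$ *admissible* if all its fields lie in $C^\alpha(\overline{\mathcal O})$ and, for some $\lambda>0$, we have $(a^{jl})\ge\lambda I$ and $f\ge\lambda$.

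The unknown fields are indexed by a set $S\subset\{0,\dots,r\}$ with $m=|S|\ge1$ elements. Let $\mathcal P$ be the set of admissible $p$ whose other fields take given values. Let $\mathcal P(R)\subset\mathcal P$ be the subset on which $\max_s\|p_s\|_{C^\alpha}\le R$ and one can take $\lambda=1/R$. We give $\mathcal P$ the $C^2$ metric, in which each $\mathcal P(R)$ is compact.

### 1.2. Notations

We write $\|\cdot\|$ for the norm of $L^2(\mathcal O)$, and

$$\|w\|_*=\sup\Big\{\int_{\mathcal O}w\phi:\ \|\phi\|_{H^2(\mathcal O)}\le1\Big\}.$$

Norms of vectors are summed over components. The symbol $\omega$ denotes a nonempty open set with $\overline\omega\subset\mathcal O$. Constants $c,C$, and those implicit in $\simeq$, may depend on the fixed data, $R$ and $\omega$, but not on $N$. Primes indicate objects belonging to a second parameter $p'$. Finally,

$$
K=\Big\lfloor\frac1{2\theta}\Big\rfloor,\qquad
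n_k=\sum_{i=1}^N i^{-2k\theta}\simeq
\begin{cases}N^{1-2k\theta},&k\theta<1/2,\\ \log N,&k\theta=1/2,\\ 1,&k\theta>1/2.\end{cases}
$$

Thus $n_k\to\infty$ exactly when $k\le K$.

**Organization of the paper.** Section 2 describes the model and states the theorems. Section 3 treats the large-time behaviour of the IBVP, and Section 4 contains the forward and inverse estimates. The theorems are proved in Section 5, and Section 6 concludes.

## 2. Measurement model and theorems

### 2.1. The solution and its profiles

Let $A$ carry the Dirichlet condition. The mild solution of (1.1) is given by the subordination formula [Baz01, Theorem 3.1]

$$
u_p(t)=t^{-\theta}\int_0^\infty M_\theta(\tau t^{-\theta})\,e^{-\tau A}u_0\,\mathrm d\tau, \tag{2.1}
$$

where

$$
M_\theta(z)=\sum_{k\ge1}\frac{c_kz^{k-1}}{(k-1)!},\qquad c_k=\frac{(-1)^{k-1}}{\Gamma(1-k\theta)}.
$$

The function $M_\theta$ is entire, and on $[0,\infty)$ it is a bounded probability density [Mai10, Appendix F]. Note that $c_k\neq0$ for $1\le k\le K$.

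The parabolic maximum principle gives $\|e^{-\tau A}u_0\|_\infty\le e^{-\lambda\tau}\|u_0\|_\infty$. Hence $u_p(t)$ is continuous in $x$ for $t>0$, and $|u_p|\le\|u_0\|_\infty$.

We define the *profiles*

$$v_k=A^{-k}u_0,\qquad k\ge1.$$

By the maximum principle and Schauder theory [GT01, Chapter 6], $A^{-1}:C^\beta\to C^{\beta+2}$ is bounded uniformly on $\mathcal P(R)$ for each non-integer $\beta\in(0,\alpha]$. In particular, each $v_k$ is bounded in $C^{\alpha+2}(\overline{\mathcal O})$ on $\mathcal P(R)$.

Put $b_{ks}=D_sv_k$ for $s\ge1$, and $b_{k0}=-\delta_{k1}$. The equations $Av_1=u_0$ and $Av_k=v_{k-1}$ become

$$
\sum_{s=0}^r b_{ks}\,p_s=\begin{cases}0,&k=1,\\ v_{k-1},&k\ge2.\end{cases} \tag{2.2}
$$

The first $m$ of them form a linear system for the unknown fields, with matrix

$$B_p(x)=\big(b_{ks}(x)\big)_{1\le k\le m,\ s\in S}.$$

Let $\mathcal P(R,\omega)$ be the set of $p\in\mathcal P(R)$ with $|\det B_p|\ge1/R$ on $\omega$.

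### 2.2. The statistical model

We observe $(X_i,Y_i)$, where

$$
Y_i=u_p(i,X_i)+\sigma W_i,\qquad i=1,2,\dots. \tag{2.3}
$$

The $X_i$ are uniform on $\mathcal O$, the $W_i$ are standard normal, all are independent, and $\sigma>0$ is fixed. The order $\theta$ is known, except in Theorem 2.1(ii).

Denote by $\mathbb P_p$ the law of the infinite record and by $\mathbb E_p$ its expectation. An estimator $\hat p_N$ is a measurable function of the first $N$ observations. A Borel prior $\Pi$ on $\mathcal P$ has the posterior

$$
\Pi(\mathrm dp\mid Y^{(N)},X^{(N)})\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i\le N}(Y_i-u_p(i,X_i))^2\Big)\Pi(\mathrm dp).
$$

### 2.3. Main results

#### 2.3.1. What the record determines

**Theorem 2.1.** *Let $p,p'$ be admissible.*

*(i) If $v_k=v_k'$ for $1\le k\le K$, then $\mathbb P_p$ and $\mathbb P_{p'}$ are equivalent. Otherwise they are mutually singular.*

*(ii) Suppose the two models have orders $\theta<\theta'<1$, and $u_0\not\equiv0$. Their laws are equivalent if $\theta>1/2$ and mutually singular if $\theta\le1/2$.*

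In particular, for $\theta>1/2$ every record is equivalent in law to pure noise. The next theorem converts the number of visible profiles into a number of recoverable fields.

**Theorem 2.2.**

*(i) Let $\theta\le1/(2m)$. There are estimators such that $\hat p_N(x)\to p(x)$ in $\mathbb P_p$-probability, for every $p\in\mathcal P$ and every $x\in\mathcal O$ with $\det B_p(x)\ne0$.*

*(ii) Fix an admissible operator $A$ and a Radon Gaussian measure $\gamma$ on $C^\alpha(\overline{\mathcal O})$ whose support contains $C_c^\infty(\mathcal O)$. For $\gamma$-almost every $u_0$, we have $\det B_p\neq0$ on an open subset of $\mathcal O$ of full measure.*

*(iii) Let $\theta>1/(2m)$. Every $p\in\mathcal P$ is a $C^\alpha$-limit of parameters $p'\in\mathcal P\setminus\{p\}$ for which $\mathbb P_{p'}$ is equivalent to $\mathbb P_p$. Hence no estimator is consistent throughout a neighbourhood of $p$.*

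For example, the threshold for recovering $(a,f,u_0)$ with $A=-a\Delta+f$ is $1/6$. For all six coefficients of a planar operator together with $u_0$, it is $1/14$.

#### 2.3.2. Minimax rates

Let $e_m$ be the last standard basis vector of $\mathbb R^m$.

**Theorem 2.3.** *Suppose that $\mathcal P(R/2,\omega)$ contains some $p^\circ$. For every $\theta\in(0,1)$,*

$$
\inf_{\hat p_N}\ \sup_{p\in\mathcal P(R,\omega)}\mathbb E_p\|\hat p_N-p\|_{L^2(\omega)}\simeq n_m^{-\frac{\alpha}{2\alpha+4+d}}\qquad\text{as }N\to\infty.
$$

*The same holds for the risk of a single field $s\in S$, provided that $(B_{p^\circ}^{-1}e_m)_s$ does not vanish identically on $\omega$.*

**Corollary 2.4.** *Let $A=-\Delta+f$ and $u_0>0$ in $\mathcal O$.*

*(i) If $u_0$ is known, $f$ can be estimated consistently if and only if $\theta\le1/2$.*

*(ii) If $u_0$ is unknown, $f$ can be estimated consistently if and only if $\theta\le1/4$.*

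*For large $R$ and $\theta$ below the threshold, the minimax rates for $f$ on $\mathcal P(R,\omega)$ are, respectively,*

$$N^{-\frac{(1-2\theta)\alpha}{2\alpha+4+d}}\qquad\text{and}\qquad N^{-\frac{(1-4\theta)\alpha}{2\alpha+4+d}}.$$

*At the threshold, the rate is $(\log N)^{-\alpha/(2\alpha+4+d)}$ in both cases.*

#### 2.3.3. The limit of the posterior

Put $V(p)=(v_1,\dots,v_K)$, regarded as a constant map if $K=0$.

**Theorem 2.5.** *Let $\Pi$ be a Borel prior on $\mathcal P$, independent of $N$. For $\Pi$-almost every $p^\dagger$, the posterior converges weakly, $\mathbb P_{p^\dagger}$-almost surely, to a probability measure equivalent to the conditional prior $\Pi(\cdot\mid V=V(p^\dagger))$. Moreover:*

*(i) If $\theta>1/2$, this holds for every $p^\dagger\in\mathcal P$, and the limit is equivalent to $\Pi$.*

*(ii) If $\theta\le1/(2m)$ and $\det B_p\ne0$ on a dense set for $\Pi$-almost every $p$, then the limit is the point mass at $p^\dagger$.*

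#### 2.3.4. Uniform wavelet priors

Fix $\bar p\in\mathcal P$ and $\chi\in C_c^\infty(\mathcal O)$ with $\chi=1$ on $\omega$. Let $\{\Psi_{jl}\}$ be an orthonormal Daubechies basis of $L^2(\mathbb R^d)$ of regularity greater than $\alpha$, with the scaling functions included in level $j=0$. Let $\Lambda_j$ index the functions of level $j$ whose supports meet $\mathcal O$, so that $|\Lambda_j|\simeq2^{jd}$. Define $\Pi$ as the law of

$$
p_s=\bar p_s+\kappa_0\,\chi\sum_{j\ge0}\sum_{l\in\Lambda_j}2^{-j(\alpha+d/2)}U_{sjl}\Psi_{jl},\qquad s\in S, \tag{2.4}
$$

where the $U_{sjl}$ are independent and uniform on $[-1,1]$.

We take $\kappa_0>0$ so small that the set $\mathcal S$ of all such series lies in some $\mathcal P(R)$. This set contains every sufficiently small $C^\alpha$ perturbation of the unknown fields of $\bar p$ that is supported in $\omega$.

**Theorem 2.6.** *Let $\theta\le1/(2m)$, and let $p^\dagger\in\mathcal S$ satisfy $\det B_{p^\dagger}\ne0$ on $\overline\omega$. Put*

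$$\delta_N=\Big(n_1^{\frac d{2\alpha+4+d}}\big/\,n_m\Big)^{\frac\alpha{2\alpha+4}}.$$

*For the prior (2.4) and every sequence $L_N\to\infty$,*

$$\Pi\big(\|p-p^\dagger\|_{L^2(\omega)}>L_N\delta_N\mid Y^{(N)},X^{(N)}\big)\to0\quad\text{in }\mathbb P_{p^\dagger}\text{-probability}.$$

For $m=1$, $\delta_N$ is the minimax rate for every $\theta\le1/2$, although the prior depends on neither $N$ nor $\theta$. For $m\ge2$, it is slower than the minimax rate. It tends to zero when $(1-2\theta)d<(1-2m\theta)(2\alpha+4+d)$, which holds for any given $\theta<1/(2m)$ once $\alpha$ is large.

### 2.4. Related results and remarks

The posterior contraction theorems for the heat equation [Kek22], for a subdiffusion potential [KW25] and for the initial state of a semilinear subdiffusion equation [LZJ26] all use a fixed time window. The rate exponents in the two fractional papers do not depend on the order, and their upper and lower bounds do not match. In the present regime the order decides whether consistency is possible, and the bounds in Theorem 2.3 match for any set of unknown fields. Priors of the type (2.4) were used for the Schrödinger equation in [Nic20].

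In the deterministic theory, [WYZ25] recovers a potential and an initial state from two terminal observations, and [HJZ26] recovers a diffusion coefficient from one late observation. Several coefficients are recovered from a specially designed boundary input in [KLLY21].

The large-time expansion is classical, and it is used to identify the order in [HNWY13, Tok26]. The latter paper organizes it by the moments $\langle A^{-k}u_0,\phi\rangle$ and remarks that additive noise spoils individual late measurements.

Recovering all coefficients of an elliptic operator from several interior solutions by pointwise linear algebra is an idea of Bal and Uhlmann [BU13]. Here the profiles of a single trajectory take the place of those solutions. Plug-in inversion of the PDE is used statistically in [KSvdV24].

Wu [Wu81] showed that divergence of the squared signal differences is necessary for consistency in nonlinear regression. See [Rob12] for finite-dimensional power-law trends. To our knowledge, the thresholds $1/(2m)$ and the rates above have not appeared before.

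**Remark 2.7.** Suppose that (1.1) has a time-independent source $h\in C^\alpha$ and smooth time-independent boundary values $g$. Let $v_0$ solve $Av_0=h$ with $v_0=g$ on $\partial\mathcal O$. Then $u-v_0$ solves (1.1) with initial state $u_0-v_0$. The proof of Theorem 2.1(i), with one more term in the expansion, shows that two laws are equivalent exactly when $v_0$ and $A^{-k}(u_0-v_0)$, $1\le k\le K$, agree.

A known source therefore supplies one extra equation for every $\theta$. An unknown source does not, since any change of $A$ can be offset by taking $h'=A'v_0$. The obstruction in Theorem 2.2(iii) then persists.

## 3. Large-time behaviour of the IBVP

**Lemma 3.1.** *For every integer $J\ge0$, uniformly in $p\in\mathcal P(R)$ and $t>0$,*

$$
\Big\|u_p(t)-\sum_{k=1}^Jc_kt^{-k\theta}v_k\Big\|_\infty\le C_J\,t^{-(J+1)\theta}.
$$

*Proof.* We have

$$\Big|M_\theta(z)-\sum_{k=1}^J\frac{c_kz^{k-1}}{(k-1)!}\Big|\le C_Jz^J\qquad(z\ge0).$$

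This follows from analyticity for $z\le1$ and from boundedness for $z\ge1$. Insert it into (2.1) and use

$$\int_0^\infty\tau^{k-1}e^{-\tau A}u_0\,\mathrm d\tau=(k-1)!\,v_k.$$

The remainder is at most $C_Jt^{-(J+1)\theta}R\int_0^\infty\tau^Je^{-\tau/R}\,\mathrm d\tau$. $\square$

The next lemma isolates the $k$-th profile from the much larger terms that precede it.

**Lemma 3.2.** *Let $1\le k\le K$. For large $N$ there are weights $w_{k1},\dots,w_{kN}$, independent of $p$, such that, uniformly in $p\in\mathcal P(R)$,*

$$
\sum_{i\le N}w_{ki}^2\le\frac C{n_k},\qquad\Big\|\sum_{i\le N}w_{ki}u_p(i)-v_k\Big\|_\infty\le\frac C{\sqrt{n_k}}.
$$

*Proof.* Fix $J\ge k$ with $(J+1-k)\theta\ge1$. The matrices

$$G_L=\Big(L^{-1}\sum_{L<i\le2L}(i/L)^{-(j+l)\theta}\Big)_{1\le j,l\le J}$$

converge to the Gram matrix of the linearly independent functions $y^{-j\theta}$ on $[1,2]$. Their inverses are therefore bounded for large $L$. Put

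$$w_i^L=c_k^{-1}L^{k\theta-1}\sum_{l=1}^J(G_L^{-1})_{kl}\,(i/L)^{-l\theta}\qquad(L<i\le2L),$$

and $w_i^L=0$ otherwise. Then $|w_i^L|\le CL^{k\theta-1}$, and $\sum_iw_i^Lc_ji^{-j\theta}=\delta_{jk}$ for $1\le j\le J$. By Lemma 3.1,

$$\sum_i(w_i^L)^2\le CL^{2k\theta-1},\qquad\Big\|\sum_iw_i^Lu_p(i)-v_k\Big\|_\infty\le CL^{(k-J-1)\theta}\le\frac CL.$$

If $k\theta<1/2$, take $L=\lfloor N/2\rfloor$.

If $k\theta=1/2$, average the vectors $w^L$ over the powers of two $L\in[\sqrt N,N/2]$. These vectors have disjoint supports, and their number is comparable to $\log N$. The sum of squares is then $O(1/\log N)$ and the error is $O(N^{-1/2})$. Since $n_k\le N$, both cases give the claim. $\square$

## 4. Estimates on forward and inverse problems

For $p,p'\in\mathcal P$, put $z_0=0$ and $z_k=v_k'-v_k$. Subtracting the profile equations gives

$$
A'z_k=z_{k-1}-\sum_{s\in S}b_{ks}(p_s'-p_s),\qquad z_k|_{\partial\mathcal O}=0, \tag{4.1}
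$$

where $b_{ks}$ is computed from $p$. By Schauder estimates and induction,

$$
\|z_k\|_{C^{\alpha+2}}\le C\|p'-p\|_{C^\alpha}\qquad(p,p'\in\mathcal P(R)). \tag{4.2}
$$

We compare the solutions in the pseudometric

$$\varrho_N(p,p')^2=\sum_{i\le N}\|u_p(i)-u_{p'}(i)\|^2.$$

**Proposition 4.1.** *Let $p,p'\in\mathcal P(R)$ and $j\ge1$, and suppose that $z_k=0$ for $k<j$. Then*

$$\varrho_N(p,p')\le C\big(1+\sqrt{n_j}\,\|p'-p\|_*\big).$$

*Proof.* The operator $A':H^2\cap H_0^1\to L^2$ is Fredholm of index zero, and it is injective by the maximum principle. Its formal adjoint

$$A'^*\phi=\sum_{s\ge1}D_s^*(p_s'\phi)$$

is therefore also an isomorphism $H^2\cap H_0^1\to L^2$. It depends continuously on $p'$ in the $C^2$ metric. Since $\mathcal P(R)$ is compact, the inverses are uniformly bounded.

Given $z\in H^2\cap H_0^1$, solve $A'^*\phi=z$. Then

$$\|z\|^2=\int_{\mathcal O}(A'z)\phi\le C\|A'z\|_*\|z\|.$$

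The functions $b_{ks}$ are bounded in $C^2$, so multiplication by them is bounded for $\|\cdot\|_*$. Thus (4.1) and induction give $\|z_k\|\le C\|p'-p\|_*$.

Since $2(K+1)\theta>1$, Lemma 3.1 with $J=K$ yields

$$\varrho_N(p,p')\le C\Big(1+\sum_{k=j}^K\sqrt{n_k}\,\|z_k\|\Big).$$

The claim follows because $n_k$ decreases with $k$. $\square$

Fix $\eta\in C_c^\infty(\{|x|<1\})$ with integral one and vanishing moments of orders $1,\dots,\lfloor\alpha\rfloor$. Put $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$. For $|\nu|\le2$ and $\ell<\ell_0:=\min\{1,\operatorname{dist}(\omega,\partial\mathcal O)\}$, Taylor's formula and scaling give

$$
\sup_\omega|\partial^\nu(\eta_\ell*v-v)|\le C\ell^\alpha\|v\|_{C^{\alpha+2}},\qquad
\|\partial^\nu\eta_\ell\|_{L^1}\le C\ell^{-2},\qquad
\|\partial^\nu\eta_\ell\|_{L^2}^2\le C\ell^{-d-4}. \tag{4.3}
$$

**Proposition 4.2.** *Let $m\le K$, $p\in\mathcal P(R,\omega)$ and $p'\in\mathcal P(R)$. For large $N$,*

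$$\|p'-p\|_{L^2(\omega)}\le C\Big(\frac{1+\varrho_N(p,p')^2}{n_m}\Big)^{\frac\alpha{2\alpha+4}}.$$

*Proof.* Put $\varepsilon=(1+\varrho_N(p,p'))/\sqrt{n_m}$. Lemma 3.2 and the Cauchy–Schwarz inequality give $\|z_k\|\le C\varepsilon$ for $k\le m$. By (4.3),

$$\|z_k\|_{H^2(\omega)}\le C(\ell^{-2}\varepsilon+\ell^\alpha).$$

Take $\ell=\varepsilon^{1/(\alpha+2)}$. If this is at least $\ell_0$, the proposition is trivial. Otherwise $\|z_k\|_{H^2(\omega)}\le C\varepsilon^{\alpha/(\alpha+2)}$.

By (4.1), the vector $B_p\,(p_s'-p_s)_{s\in S}$ has entries $z_{k-1}-A'z_k$. Since $B_p^{-1}$ is bounded on $\omega$, the result follows. $\square$

We now show that the determinant condition can always be met. A formal power series argument is unavailable, because the coefficients have only finite smoothness.

**Proposition 4.3.** *For every admissible $A$, every $S$ and every $x\in\mathcal O$, there is $u_0\in C_c^\infty(\mathcal O)$ with $\det B_p(x)\ne0$.*

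*Proof.* Let $\mathcal J$ be the space of 2-jets at $x$. Linear functionals on $\mathcal J$ are constant-coefficient operators of order at most two, evaluated at $x$. Let $\mathsf e$ be evaluation at $x$, and let $\mathsf a=\sum_{s\ge1}p_s(x)D_s$. By ellipticity, $\mathsf a$ and $\mathsf e$ are linearly independent. The jets of $(v_1,\dots,v_m)$ belong to

$$\mathcal C_m=\{(q_1,\dots,q_m)\in\mathcal J^m:\ \mathsf a(q_k)=\mathsf e(q_{k-1})\text{ for }2\le k\le m\}.$$

**Step 1: Every element of $\mathcal C_m$ arises from some $u_0\in C_c^\infty(\mathcal O)$.** Suppose that functionals $T_1,\dots,T_m$ satisfy

$$
\sum_{k=1}^m(T_kA^{-k}w)(x)=0\qquad\text{for all }w\in C_c^\infty(\mathcal O). \tag{4.4}
$$

By linear duality, it suffices to show that $\sum_kT_kq_k=0$ on $\mathcal C_m$. We use induction on $m$.

By Schauder estimates, each term of (4.4) is bounded by $C\|w\|_{C^{1/2}}$. Mollification therefore extends (4.4) to $C_c^1(\mathcal O)$, and we may replace $w$ by $Aw$. This gives

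$$
T_1w(x)+\sum_{k=2}^m(T_kA^{-(k-1)}w)(x)=0\qquad\text{for all }w\in C_c^\infty(\mathcal O). \tag{4.5}
$$

If $m=1$, it follows that $T_1=0$.

If $m\ge2$, it follows that $|T_1w(x)|\le C\|w\|_{C^{1/2}}$. Test this with $w=\phi((\cdot-x)/\varepsilon)$, where $\phi\in C_c^\infty$ is arbitrary and $\varepsilon\to0$. The right side is $O(\varepsilon^{-1/2})$, so $T_1$ contains no derivatives. Thus $T_1=c\,\mathsf e$ for some $c\in\mathbb R$.

Now $w(x)=(\mathsf aA^{-1}w)(x)$. Hence (4.5) is a relation of the form (4.4) for the $m-1$ functionals $T_2+c\,\mathsf a,T_3,\dots,T_m$. By induction,

$$c\,\mathsf a(q_2)+\sum_{k\ge2}T_kq_k=0\qquad\text{on }\mathcal C_m.$$

Since $c\,\mathsf a(q_2)=c\,\mathsf e(q_1)=T_1q_1$, the claim follows.

**Step 2: Some element of $\mathcal C_m$ has nonzero determinant.** Let $S'=S\setminus\{0\}$ and $m'=|S'|$. The $D_s$ are linearly independent, so there are $y_1,\dots,y_{m'}\in\mathcal J$ with $\det(D_sy_j)_{j,\,s\in S'}\ne0$. After a small perturbation, $\mathsf e(y_j)\ne0$ and the numbers $\mu_j=\mathsf a(y_j)/\mathsf e(y_j)$ are distinct and nonzero.

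The jets $q_k=\sum_j\mu_j^{-k}y_j$, $1\le k\le m$, form an element of $\mathcal C_m$. If $0\in S$, expand $\det B_p$ along the column $(-1,0,\dots,0)^\top$. Whether or not $0\in S$, the initial state supplied by Step 1 gives

$$\det B_p(x)=\pm\det\big(\mu_j^{-k}\big)_{m-m'<k\le m,\ j\le m'}\ \det(D_sy_j),$$

where empty determinants equal one. The first factor is a nonzero multiple of a Vandermonde determinant. $\square$

## 5. Proof of theorems

Consider two uniformly bounded sequences of regression functions $g_i,g_i'$ in place of $u_p(i)$ in (2.3). The two laws of $(X_i,Y_i)$ are equivalent, and their Hellinger affinity is

$$\int_{\mathcal O}\exp\big(-(g_i-g_i')^2/(8\sigma^2)\big)\,\mathrm dx.$$

Their squared Hellinger distance is therefore comparable to $\|g_i-g_i'\|^2$. Kakutani's theorem [Kak48] says that infinite products of pairwise equivalent laws are equivalent if the squared Hellinger distances are summable, and singular otherwise. Thus:

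$$
\text{the records have equivalent laws if }\sum_i\|g_i-g_i'\|^2<\infty,\text{ and singular laws otherwise.} \tag{5.1}
$$

Also, the log-likelihood ratio of the $i$-th observation has mean $\|g_i-g_i'\|^2/(2\sigma^2)$ and variance at most $C\|g_i-g_i'\|^2$ under the first law.

*Proof of Theorem 2.1.* If the first $K$ profiles agree, Lemma 3.1 gives $\|u_p(i)-u_{p'}(i)\|\le Ci^{-(K+1)\theta}$, which is square summable. Otherwise, let $k\le K$ be the first index at which they differ. Then

$$i^{k\theta}\|u_p(i)-u_{p'}(i)\|\to|c_k|\,\|v_k-v_k'\|>0,$$

and $\sum_i i^{-2k\theta}=\infty$. This proves (i) by (5.1).

In (ii), $i^\theta$ times the norm of the difference tends to $c_1\|v_1\|>0$. Apply (5.1) again. $\square$

*Proof of Theorem 2.2.* (i) Put $\ell=n_m^{-1/(2\alpha+4+d)}$, which tends to zero, and define

$$\hat v_k(x)=\sum_{i\le N}w_{ki}Y_i\,\eta_\ell(x-X_i),\qquad k\le m.$$

For $x\in\omega$ and large $N$, its expectation is $\eta_\ell*\sum_iw_{ki}u_p(i)$. Let $|\nu|\le2$. By Lemma 3.2 and (4.3), the bias of $\partial^\nu\hat v_k(x)$ is at most $C(\ell^\alpha+\ell^{-2}n_k^{-1/2})$. Since $\mathbb E_p(Y_i^2\mid X_i)\le R^2+\sigma^2$, its variance is at most $C\ell^{-d-4}/n_k$.

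As $n_k\ge n_m$, we obtain, uniformly in $p\in\mathcal P(R)$ and $x\in\omega$,

$$
\mathbb E_p\,\mathcal E_N(x)^2\le C\ell^{2\alpha},\qquad\text{where}\quad
\mathcal E_N(x)=\sum_{k\le m}\sum_{|\nu|\le2}|\partial^\nu(\hat v_k-v_k)(x)|. \tag{5.2}
$$

In the first $m$ equations of (2.2), replace $v_k$ by $\hat v_k$ and move the known fields to the right side. Define the unknown components of $\hat p_N(x)$ by solving this system, and set them to zero if it is singular.

The matrix and the right side differ from the true ones by $O(\mathcal E_N(x))$. If $\det B_p(x)\neq0$, it follows that $\hat p_N(x)\to p(x)$ in probability. This proves (i), since $R$ and $\omega$ were arbitrary.

(ii) Fix $x$. The map $u_0\mapsto\det B_p(x)$ is a polynomial in finitely many continuous linear functionals of $u_0$. Under $\gamma$, these functionals form a Gaussian vector, which has a density on its affine support. By Proposition 4.3, the polynomial does not vanish identically on that support. Hence $\det B_p(x)\ne0$ almost surely. Fubini's theorem and continuity in $x$ give (ii).

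(iii) Now $K<m$, so the matrix $(b_{ks}(x))_{k\le K,\,s\in S}$ has a nontrivial kernel at every point. Choose a ball in $\mathcal O$ on which the rank takes its largest value and a corresponding minor does not vanish. On this ball, Cramer's rule gives a nowhere vanishing $C^\alpha$ vector field $\xi$ in the kernel. If the matrix is empty or zero, take any nonzero constant $\xi$.

Let $\psi\not\equiv0$ be smooth, supported in the ball and small in $C^\alpha$. Put $p_s'=p_s+\psi\xi_s$ for $s\in S$. Then $p'\in\mathcal P\setminus\{p\}$, and (4.1) gives successively $z_1=\dots=z_K=0$. The laws are equivalent by Theorem 2.1. Equivalent laws have the same limits in probability, so no estimator is consistent at both $p$ and $p'$. $\square$

*Proof of Theorem 2.3.*

**Upper bound.** If $m>K$, then $n_m\simeq1$, and the bound is trivial because the class is bounded.

If $m\le K$, truncate the components of the preceding estimator to $[-R,R]$. On $\mathcal P(R,\omega)$, the matrices $B_p(x)^{-1}$ are uniformly bounded for $x\in\omega$. So there is $c>0$ such that $|\hat p_N(x)-p(x)|\le C\mathcal E_N(x)$ whenever $\mathcal E_N(x)\le c$. When $\mathcal E_N(x)>c$, the same inequality holds with a larger $C$ because of the truncation. Integrating (5.2) over $\omega$ bounds the risk by $C\ell^\alpha$.

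**Lower bound.** Let $\xi=B_{p^\circ}^{-1}e_m$ on $\omega$. This is a nowhere vanishing vector field, locally of class $C^\alpha$. It suffices to treat a field $s$ with $\xi_s\not\equiv0$. Choose a closed ball $\omega'\subset\omega$ on which $|\xi_s|\ge c$.

For smooth $\psi$ supported in $\omega'$, let $p^\psi$ be obtained by adding $\psi\xi$ to the unknown fields of $p^\circ$. By (4.2), $p^\psi\in\mathcal P(R,\omega)$ when $\|\psi\|_{C^\alpha}$ is small. Since $B_{p^\circ}\xi=e_m$, equation (4.1) shows that

$$
p^\psi\text{ and }p^\circ\text{ have the same first }m-1\text{ profiles.} \tag{5.3}
$$

Suppose first that $m>K$, and fix a small $\psi\not\equiv0$. By (5.3), the two laws are equivalent. For every estimator, the sum of the risks at these two parameters is at least

$$\|\psi\xi_s\|\int\min(\mathrm d\mathbb P_{p^\circ},\mathrm d\mathbb P_{p^\psi}),$$

which is positive and independent of $N$.

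Now let $m\le K$ and $\ell=n_m^{-1/(2\alpha+4+d)}$. Choose $Q\simeq\ell^{-d}$ disjoint balls of radius $\ell$ in $\omega'$, with centres $x_1,\dots,x_Q$. Fix a nonzero $\varphi\in C_c^\infty(\{|x|<1/2\})$. For $\epsilon\in\{0,1\}^Q$ and a small constant $\kappa>0$, put

$$\Theta_\epsilon=\kappa\ell^{\alpha+2}\sum_{j=1}^Q\epsilon_j\,\varphi\Big(\frac{\cdot-x_j}\ell\Big),\qquad\psi_\epsilon=\Delta\Theta_\epsilon,\qquad p^\epsilon=p^{\psi_\epsilon}.$$

Then $\|\psi_\epsilon\|_{C^\alpha}\le C\kappa$, so $p^\epsilon\in\mathcal P(R,\omega)$. Two integrations by parts give

$$\|\psi_\epsilon\xi\|_*\le C\|\Theta_\epsilon\|\le C\kappa\ell^{\alpha+2}.$$

By (5.3) and Proposition 4.1 with $j=m$, the Kullback–Leibler divergence of the first $N$ observations under $p^\epsilon$ from those under $p^\circ$ is

$$
\frac{\varrho_N(p^\epsilon,p^\circ)^2}{2\sigma^2}\le C(1+\kappa^2n_m\ell^{2\alpha+4})\le C(1+\kappa^2Q), \tag{5.4}
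$$

where $C$ does not depend on $\kappa$.

The Varshamov–Gilbert bound [Tsy09, Lemma 2.9] provides at least $2^{Q/8}$ nonzero vectors $\epsilon$ which, together with $0$, have pairwise Hamming distances at least $Q/8$. The corresponding fields $p_s^\epsilon$ are $c\kappa\ell^\alpha$-separated in $L^2(\omega)$.

For small $\kappa$ and large $N$, (5.4) is at most $\frac1{10}\log2^{Q/8}$. By the Fano-type bound [Tsy09, Theorem 2.5], every estimator then errs by at least half the separation, with probability bounded away from zero, at one of these parameters. Hence its maximal risk is at least a constant times $\ell^\alpha$. $\square$

*Proof of Corollary 2.4.* The strong maximum principle gives $v_k>0$ in $\mathcal O$. In case (i), $m=1$ and $\det B_p=v_1$. In case (ii), $m=2$ and $|\det B_p|=v_2$. In both cases, the $f$-component of $B_p^{-1}e_m$ is $1/v_m\neq0$. Theorems 2.2(i) and 2.3 therefore give consistency and the rates.

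Above the threshold, take a small nonzero $\psi\in C_c^\infty(\mathcal O)$ and $f'=f+\psi$. In case (i), the two laws are equivalent because $K=0$. In case (ii), also take $u_0'=u_0+\psi v_1>0$. Then $v_1'=v_1$ and $K\le1$, so the laws are again equivalent. $\square$

*Proof of Theorem 2.5.* We follow Doob's martingale argument [Doo49]. Under the joint law of $p\sim\Pi$ and the record, the posterior converges weakly almost surely to the conditional law $\Pi_\infty$ of $p$ given the whole record.

If $K\ge1$, estimate (5.2) with $K$ in place of $m$ gives consistent estimators of $v_k(x)$ for all $k\le K$ and $x\in\mathcal O$. Using a countable dense set of points, we see that $V(p)$ is almost surely a measurable function of the record. Therefore $\Pi_\infty$ is also the conditional law of $p$ given both the record and $V$.

Condition on $V=v$, and write $\Pi_v$ for the conditional prior. Let $\mathbb Q_v$ be the law of a record with regression functions $\sum_{k\le K}c_ki^{-k\theta}v_k$. By Lemma 3.1 and (5.1), every $\mathbb P_p$ with $V(p)=v$ is equivalent to $\mathbb Q_v$. Its density $Z(p,\cdot)$ is the limit of the finite-sample likelihood ratios, so it can be chosen jointly measurable.

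By Fubini's theorem, for $\mathbb Q_v$-almost every record, $Z$ is $\Pi_v$-integrable and positive $\Pi_v$-almost everywhere. Bayes' formula gives

$$\mathrm d\Pi_\infty=\frac{Z\,\mathrm d\Pi_v}{\int Z\,\mathrm d\Pi_v},$$

which is equivalent to $\Pi_v$. This proves the main assertion.

If $\theta>1/2$, then $\Pi_v=\Pi$ and all the laws $\mathbb P_p$ have the same null sets. This gives (i).

For (ii), suppose that $V(p')=V(p^\dagger)$. Since $m\le K$, equation (4.1) gives $B_{p^\dagger}(p'_s-p^\dagger_s)_{s\in S}=0$. Hence $p'=p^\dagger$ on a dense set, and so everywhere. The conditional prior is therefore a point mass. $\square$

For the last proof we use the following special case of [GvdV07, Theorem 4]. Let $H_N(p,p')^2$ be the sum over $i\le N$ of the squared Hellinger distances between the laws of the $i$-th observation.

**Lemma 5.1.** *Let $E_N\to\infty$ and $E_N/N\to0$. Suppose that:*

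*(a) a set of full prior measure is covered by at most $e^{E_N}$ balls of $H_N$-radius $\sqrt{E_N}/36$;*

*(b) the prior gives mass at least $e^{-E_N}$ to those $p$ for which the log-likelihood ratio of $p^\dagger$ to $p$, based on $N$ observations, has mean and variance at most $E_N$ under $\mathbb P_{p^\dagger}$.*

*Then, for every $L_N\to\infty$, the posterior probability of $\{H_N(p,p^\dagger)>L_N\sqrt{E_N}\}$ tends to zero in $\mathbb P_{p^\dagger}$-probability.*

*Proof of Theorem 2.6.* Choose $J$ with $2^J\simeq n_1^{1/(2\alpha+4+d)}$. Fix any $p'\in\mathcal S$, with coefficients $U'_{sjl}$, and consider the event

$$|U_{sjl}-U'_{sjl}|\le2^{-(J-j)(\alpha+3)}\qquad\text{for all }s\in S,\ j\le J,\ l\in\Lambda_j.$$

Its probability is at least

$$\exp\Big(-C\sum_{j\le J}2^{jd}(J-j+1)\Big)\ge\exp(-C2^{Jd}).$$

Since $\chi$ has compact support in $\mathcal O$, we have $\|\chi w\|_*\le C\|w\|_{H^{-2}(\mathbb R^d)}$. On the event above, the wavelet characterization of $H^{-2}$ therefore gives

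$$\|p-p'\|_*^2\le C\sum_{j\ge0}2^{-2j(\alpha+2)}\max_{s,l}|U_{sjl}-U'_{sjl}|^2\le C2^{-2J(\alpha+2)}.$$

Proposition 4.1 with $j=1$ now provides a constant $C_1$ such that

$$
\Pi\big(\varrho_N(p,p')\le C_12^{Jd/2}\big)\ge\exp(-C_12^{Jd})\qquad\text{for every }p'\in\mathcal S. \tag{5.5}
$$

Disjoint balls of this radius with centres in $\mathcal S$ number at most $\exp(C_12^{Jd})$. Hence $\mathcal S$ is covered by that many balls of twice the radius.

By the computations at the start of this section, $H_N\simeq\varrho_N$, and the mean and variance in Lemma 5.1(b) are at most $C\varrho_N^2$. The lemma therefore applies with $E_N=C_22^{Jd}$ for a large constant $C_2$. Here $E_N\to\infty$ because $\theta\le1/2$, and $E_N/N\to0$ because $n_1\le N$.

Finally, $p^\dagger\in\mathcal P(R,\omega)$ for large $R$. On the set $\{H_N(p,p^\dagger)\le L_N\sqrt{E_N}\}$, Proposition 4.2 gives

$$\|p-p^\dagger\|_{L^2(\omega)}\le CL_N^{\alpha/(\alpha+2)}\delta_N\le L_N\delta_N$$

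for large $N$. $\square$

## 6. Conclusions

A freely relaxing subdiffusion, sampled at a fixed rate, reveals exactly $\lfloor1/(2\theta)\rfloor$ profiles, and each profile gives one pointwise equation for the fields. For almost every initial state these equations are independent almost everywhere. The threshold for $m$ unknown fields is therefore $1/(2m)$, with the endpoint included. On nondegenerate interior subdomains, the effective sample size is $\sum_{i\le N}i^{-2m\theta}$.

Two questions remain open. First, for $m\ge2$ we attain the minimax rate with an explicit estimator, but not with a posterior distribution. The prior mass argument pays for resolving the first profile, which is known much more accurately than the $m$-th, and we do not know whether this loss is real for product priors. Second, our estimators use the value of $\theta$. Theorem 2.1(ii) shows that orders up to $1/2$ can be distinguished pairwise, but we have not proved adaptation to an unknown order.
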